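# Polynomially Many Labels Suffice for Concurrent Positive-Unlabeled Classification and Generation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditional generators and Positive-Unlabeled (PU) classifiers are trained on unlabeled data in the hope that these can replace labels. We study how many labels are still needed. Suppose that each positive class on $\mathbb R^d$ satisfies a log-Sobolev inequality, has a Lipschitz score with condition number $\kappa$, and forms at least a fraction $\pi$ of the unlabeled data. The remaining data are arbitrary, and the classes may overlap. For fixed $\kappa,\pi,\varepsilon$ and enough unlabeled data, we prove that $d^{O(\kappa\log^2(1/\pi\varepsilon)/\varepsilon^2)}$ labels suffice to learn each class within total variation $\varepsilon$, and that $d^{\Omega(\kappa\log(1/\pi)/\varepsilon^2)}$ are necessary. Given the unlabeled distribution and the class priors, the same labels yield the full joint distribution, including the negative class, and a nearly Bayes-optimal classifier. Without unlabeled data, no polynomial number of labels suffices. This remains true if the unlabeled distribution is known exactly but is only $\chi^2$-close to the class.

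**Keywords:** PU Learning · Conditional Generation · Label Complexity.

## 1 Introduction

Learning a high-dimensional distribution takes many samples, and a conditional generator needs them for every class. Unlabeled data are cheap, but they mix the classes of interest with out-of-distribution data about which nothing is known. Yu et al. [1] proposed to use such data for PU classification and conditional generation together. Their Classifier-Noise-Invariant Conditional GAN (CNI-CGAN) gains most in experiments when labels are scarce. Their theory describes a population optimum for classes with disjoint supports. It leaves open how many labels are needed to recover the clean joint distribution, and what happens when classes overlap.

Later theory answers parts of this question. Bounds for semi-supervised conditional generation [2,3,4] use in-distribution unlabeled data together with a shared or low-dimensional representation. In bounds for PU classification [5,6], the number of positive samples grows with the capacity of the classifier. Arbitrary outliers are allowed in semi-verified learning [7]. There, Chen, Compton, Kane and Li [8] proved that a dimension-free number of trusted samples suffices to learn a Gaussian with identity covariance to any fixed accuracy.

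In this paper, we treat the nonparametric class of distributions with a log-Sobolev inequality and a Lipschitz score, which is standard in the theory of Langevin sampling [9]. With labeled data alone, this class cannot be learned in total variation from polynomially many samples. We show that unlabeled data make the number of labels polynomial in the dimension, whatever else they contain, and we determine the exponent up to logarithmic factors. To our knowledge, no polynomial label bound was known even for smooth strongly log-concave classes. The main step is an entropy bound for smooth densities that lie under a common integrable envelope.

## 2 Our Method

### 2.1 Positive-Unlabeled Learning

**Problem Setting.** We observe $m$ independent unlabeled samples from
$$U=\sum_{y=1}^{K+1}\pi_yP_y ,$$
and $n$ independent labeled samples from each positive class $P_1,\dots,P_K$. The negative class $P_{K+1}$ is arbitrary and is never labeled. We know a lower bound $\pi$ on $\pi_1,\dots,\pi_K$. Thus every positive class $P$ satisfies $\pi P\le U$ as measures. We identify a distribution $P$ with its density $p$.

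**The Class of Distributions.** A distribution $P$ satisfies LSI($a$) if $\mathrm{Ent}_P(f^2)\le 2a\int|\nabla f|^2dP$ for all smooth $f$. After fixing the unit of length, we work with
$$\mathcal Q_d(\kappa)=\{p=e^{-V}\text{ on }\mathbb R^d:\ V\in C^2,\ \|\nabla^2V\|_{\rm op}\le\kappa,\ P\text{ satisfies LSI}(1)\}.$$
This class contains every density with $I\preceq\nabla^2V\preceq\kappa I$, and many that are not log-concave.

The positive classes belong to a known model $\mathcal Q\subseteq\mathcal Q_d(\kappa)$. Let $\mathcal N(s)$ be the size of a smallest $s$-net of $\mathcal Q$ in total variation (TV). We assume that it is finite. This holds, for example, for all members of $\mathcal Q_d(\kappa)$ whose means lie in a given ball.

Throughout, $c$ and $C$ are positive universal constants. The constant $C_*$ may depend on the other parameters, but never on $d$ or on the distributions. All three may change from line to line.

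### 2.2 Envelope Filtering

**Principle of the Design.** Many models are compatible with the same unlabeled data. All of them, however, lie under the envelope $U/\pi$, so any compatible $p_1,\dots,p_M$ satisfy $\int\max_jp_j\le1/\pi$. We use the unlabeled data to enforce this constraint, and the labels to choose among the models that remain.

**Theoretical Guarantee.** Let $\kappa\ge1$, $\pi,\varepsilon\in(0,\frac12]$, $\beta\in(0,1)$ and $\Lambda=\log\frac1{\pi\varepsilon}$.

**Theorem 1 (Label Complexity).** *There is an integer $M\le\exp(C\Lambda^2/\varepsilon^2)$ for which the following holds. From $m\ge2M^3\log\big(2\mathcal N(\frac1{2M})/\beta\big)$ unlabeled samples one can construct a list $\mathcal L\subseteq\mathcal Q$ such that:*

*(1) $\log|\mathcal L|\le C_*d^{\,C\kappa\Lambda^2/\varepsilon^2}$, and with probability at least $1-\beta$, every $P\in\mathcal Q$ with $\pi P\le U$ is within TV distance $\varepsilon$ of $\mathcal L$.*

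*(2) On this event, let $P$ be such a distribution, and let*
$$n\ge C_*d^{\,C\kappa\Lambda^2/\varepsilon^2}+2\varepsilon^{-2}\log(2/\beta)$$
*labeled samples be drawn from any distribution within TV distance $\rho$ of $P$. They select a $\widehat P\in\mathcal L$ with $\mathrm{TV}(P,\widehat P)\le4\varepsilon+2\rho$, with probability at least $1-\beta$.*

The complexity of the model enters only through the number of unlabeled samples, which is linear in $\log\mathcal N$. The parameter $\rho$ allows arbitrary label noise, including the instance-dependent errors of a classifier. Theorem 1 follows from a statement about densities alone.

**Theorem 2 (Entropy under an Envelope).** *There is an integer $M$ with $1/\varepsilon\le M\le\exp(C\Lambda^2/\varepsilon^2)$ for which the following holds. Let $\mathcal F\subset\mathcal Q_d(\kappa)$ be finite, with pairwise TV distances at least $\varepsilon/2$. If $\int\max_{j\le M}p_j\le2/\pi$ for all $p_1,\dots,p_M\in\mathcal F$, then*
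$$\log|\mathcal F|\le C_*d^{\,C\kappa\Lambda^2/\varepsilon^2}.$$

The proofs are in Appendices A and B. The idea is to add a little Gaussian noise to $X\sim P$, obtaining $Y$, and to encode separately the law of $Y$ and the posterior of $X$ given $Y$. The law of $Y$ is smooth and has a short spectral description. The posterior can contain oscillations of very high frequency. We show that the bound on the Hessian makes these oscillations behave like a Gaussian process. The envelope bounds the maximum of this process, so at each value of $Y$ only a dimension-free number of essentially different posteriors can occur. The choice among them varies slowly with $Y$, so it has a short description as well.

**Comparison with CNI-CGAN [1].** At the optimum of CNI-CGAN, the corrupted label equals the classifier's prediction on the generated sample. Given the class, that label is also independent of the sample. An optimum can therefore generate the clean distribution only if the classifier is already almost surely constant on each class. Theorem 1 needs neither such a classifier nor disjoint supports, and it holds for finite samples.

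**Comparison with List-Decodable Learning [8].** For Gaussians with identity covariance, Chen et al. obtain lists of the optimal size $\exp(\Theta(\log^2(1/\pi)/\varepsilon^2))$. The idea of bounding a list by Sudakov's minoration is theirs. Our Lemma 1 extends their bound to a nonparametric neighborhood of the Gaussians, and Theorem 2 covers every condition number. They also give an algorithm that is efficient at fixed accuracy, whereas our result is statistical.

### 2.3 Algorithm

Fix a smallest $\frac1{2M}$-net of $\mathcal Q$, and let $\widehat U$ be the empirical unlabeled distribution.

**Filtering Step.** Each $M$-tuple of net densities partitions $\mathbb R^d$ into $M$ cells according to which density is largest, with ties broken by index. Keep a net element $Q$ if
$$\pi Q(E)\le\widehat U(E)+1/M\quad\text{for every cell $E$ of every tuple.}\tag{1}$$
Let $\mathcal L$ be a maximal $\varepsilon/2$-separated subset of the elements kept.

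**Selection Step.** Let $P_n$ be the empirical distribution of the labeled samples of a class. Output a $Q\in\mathcal L$ that minimizes $\max_E|Q(E)-P_n(E)|$, where $E$ ranges over the sets $\{q'>q''\}$ with $q',q''\in\mathcal L$. This is the minimum distance estimate [10]. The same list serves all classes.

## 3 Consequences and Lower Bounds

### 3.1 Generation and Classification

Suppose now that the priors are known. As in unbiased PU learning [11], the error probability of a classifier $f$ can be written without the negative class:
$$R(f)=U(f\ne K+1)+\sum_{y\le K}\pi_y\big[P_y(f\ne y)-P_y(f\ne K+1)\big].\tag{2}$$
Replacing $U$ by $\widehat U$ and $P_y$ by $\widehat P_y$ gives a risk $\widehat R$ that uses only unlabeled and generated data.

**Corollary 1.** *Suppose that $\mathrm{TV}(P_y,\widehat P_y)\le\varepsilon$ for all $y\le K$.*

*(1) For any family $\mathcal H$ of classifiers, a minimizer $\hat f$ of $\widehat R$ over $\mathcal H$ satisfies*
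$$R(\hat f)\le\inf_{\mathcal H}R+4\varepsilon+2\sup_{f\in\mathcal H}|(\widehat U-U)(f\ne K+1)|.$$

*(2) From any distribution $\widetilde U$ with $\mathrm{TV}(U,\widetilde U)\le\varepsilon$, one obtains a joint distribution over all $K+1$ classes within TV distance $6\varepsilon$ of the true one. Its Bayes classifier is within $12\varepsilon$ of the Bayes risk.*

Thus the number of labels does not depend on the capacity of the classifier, and no margin condition is required.

### 3.2 Optimality of Our Approach

**Theorem 3 (Lower Bounds).** *Fix $\kappa\ge4$, $\pi\le\frac12$, $\varepsilon\le c$ and an integer $k\ge1$. Let $d\to\infty$ and $n=o(d^k)$. In each case below there is a model $\mathcal Q\subset\mathcal Q_d(\kappa)$ with $\log|\mathcal Q|=O(d^k)$ such that every estimator has $\mathrm{TV}(P,\widehat P)>\varepsilon$ with probability $1-o(1)$ for some $P\in\mathcal Q$.*

*(1) $k\le c\kappa\log(1/\pi)/\varepsilon^2$, and the estimator is given a distribution $U\ge\pi P$ exactly. For $\pi=\frac12$, the conclusion also holds for the excess classification error over the Bayes risk.*

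*(2) $k$ is arbitrary, and the estimator has no unlabeled data, or is given a distribution $U$ with $\chi^2(P\|U)\le1$ exactly.*

The proof is in Appendix C. By part (1), the exponent in Theorem 1 is optimal up to the factor $\Lambda^2/\log(1/\pi)$.

Part (2) gives, for every $k$, a model that needs $\Omega(d^k)$ labels without unlabeled data. In the PU setting, Theorem 1 learns it from $O(d^k)$ unlabeled samples and a number of labels whose exponent does not depend on $k$. Part (2) also shows that unlabeled data that merely resemble the class cannot give this guarantee.

## 4 Discussion and Conclusion

Our estimator searches a net exhaustively, and the constant $C_*$, though independent of $d$, is very large. The number of unlabeled samples is polynomial only for models of polynomial entropy. Some such restriction is necessary, as Theorem 3(2) shows on taking $U=P$. Efficient algorithms and the remaining logarithmic factors in the exponent are open.

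We have shown that unlabeled data with arbitrary out-of-distribution content reduce the label complexity of smooth log-Sobolev classes from superpolynomial to polynomial. For a fixed class prior, the exponent is $\kappa/\varepsilon^2$ up to logarithms of $1/\varepsilon$. The guarantee is in total variation, so it covers generation and classification together, with or without overlap between the classes.

## Appendix A. Proof of Theorem 2

Let $\varphi_t$ be the density of $N(0,tI)$, and write $p_t=p*\varphi_t$. Let $H(p,q)=\|\sqrt p-\sqrt q\|_2$, so that $\mathrm{TV}\le H$ and $H^2\le\mathrm{KL}$. We use the following standard facts; see [12] for (F1)–(F3).

**(F1)** If $\nabla^2V\succeq I/a$, then $p=e^{-V}$ satisfies LSI($a$) and $W_2^2(q,p)\le2a\,\mathrm{KL}(q\|p)$. Under LSI($a$), a 1-Lipschitz function is subgaussian around its mean with variance proxy $a$, and $p_t$ satisfies LSI($a+t$).

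**(F2)** If $\|\nabla^2\log f\|_{\rm op}\le b$ and $bt\le\frac12$, then $\|\nabla^2\log(f*\varphi_t)\|_{\rm op}\le2b$. Indeed, this Hessian equals $\Sigma/t^2-I/t$, where $\Sigma$ is the posterior covariance. The Cramér–Rao and Brascamp–Lieb inequalities give $(t^{-1}+b)^{-1}I\preceq\Sigma\preceq(t^{-1}-b)^{-1}I$.

**(F3)** Let $T_t$ be the Langevin semigroup of $\nu$, generated by $L_\nu=\Delta+\nabla\log\nu\cdot\nabla$. If $\mathrm{Ent}_\nu(f^2)\le2a\int|\nabla f|^2d\nu+b\int f^2d\nu$ for all $f$, then $\|T_tf\|_s\le e^{b/2}\|f\|_2$ for $s=1+e^{2t/a}$ (Gross's theorem).

**(F4)** For a stationary Langevin diffusion $(Y_t)$ and an $\omega$-Lipschitz $f$,
$$\Pr(|f(Y_t)-f(Y_0)|>\delta)\le2e^{-\delta^2/(4\omega^2t)}.$$
This follows from the Lyons–Zheng decomposition [13]. It writes the increment as half the difference of a forward and a backward martingale, each with quadratic variation at most $2\omega^2t$.

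**(F5)** A centered Gaussian vector $(G_j)_{j\le N}$ with $\mathbb E(G_i-G_j)^2\ge\delta^2$ for $i\neq j$ satisfies $\mathbb E\max_jG_j\ge c\delta\sqrt{\log N}$ (Sudakov's minoration).

### A.1 There Are Few Posteriors

**Lemma 1.** *There are universal constants $c_0,C_0$ with the following property. Let $\ell\ge1$, $\delta\in(0,1)$ and $\eta=c_0\delta^2/\ell$. Suppose that densities $p_1,\dots,p_N$ satisfy*
$$\|\nabla^2\log p_j+I\|_{\rm op}\le\eta,\qquad\int\max_jp_j\le e^\ell,\qquad H(p_i,p_j)\ge\delta\quad(i\ne j).$$
*Then $\log N\le C_0\ell^2/\delta^2$.*

*Proof.* Suppose not. After discarding densities, we may assume $C_0\ell^2/\delta^2\le\log N\le2C_0\ell^2/\delta^2$. We will take $C_0$ large and then $c_0$ small. The other constants in this proof depend on neither.

*A base density.* With $u=\max_jp_j$, the Cauchy–Schwarz inequality gives
$$\sum_{i,j}\int\min(p_i,p_j)\ge\int\frac{(\sum_jp_j)^2}{u}\ge N^2e^{-\ell}.$$
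After renumbering, the set $\mathcal I=\{j:\int\min(p_1,p_j)\ge e^{-\ell}/2\}$ therefore has at least $Ne^{-\ell}/2\ge\sqrt N$ elements. From now on all indices lie in $\mathcal I$.

*Stochastic representation.* We use Föllmer's drift; see [14]. Put $f_j=p_j/\varphi_1$, and let $\mathbb P_j$ be Wiener measure on $[0,1]$ weighted by $f_j(X_1)$. Under $\mathbb P_j$ we have $X_1\sim p_j$ and
$$dX_t=b_j(t,X_t)\,dt+dB_t,\qquad b_j(t,\cdot)=\nabla\log(f_j*\varphi_{1-t}).$$
By (F2), each $b_j(t,\cdot)$ is $2\eta$-Lipschitz. Unmarked expectations are under $\mathbb P_1$. Set
$$a_j(t)=(b_j-b_1)(t,X_t),\qquad I_j(t)=\int_0^t\langle a_j,dB\rangle,\qquad Q_j=\int_0^1|a_j|^2dt.$$
Girsanov's formula reads $(p_j/p_1)(X_1)=\exp(I_j(1)-Q_j/2)$.

*The quadratic variations are almost deterministic.* Define
$$\sigma_{ij}(t)^2=\mathbb E|a_i(t)-a_j(t)|^2,\qquad D_{ij}^2=\int_0^1\sigma_{ij}^2\,dt,$$
$$\Delta_t=\max_{i,j}\big||a_i(t)-a_j(t)|-\sigma_{ij}(t)\big|,\qquad Z=\int_0^1\Delta_t^2\,dt.$$
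Then
$$\tfrac12\sigma_{ij}^2-\Delta_t^2\le|a_i-a_j|^2\le2\sigma_{ij}^2+2\Delta_t^2.\tag{3}$$
The density $(f_1*\varphi_{1-t})\varphi_t$ of $X_t$ satisfies LSI(2), and $|a_i-a_j|$ is a $4\eta$-Lipschitz function of $X_t$. By (F1), a sum over pairs, and Jensen's inequality in $t$,
$$\mathbb E\exp\big(Z/(C\eta^2)\big)\le2N^2.\tag{4}$$
Let $z=C\eta^2\log(2N^2)$, with the constant of (4). For small $c_0$, we get $\mathbb EZ\le\log\mathbb Ee^Z\le z\le\delta^2/4$.

*The distances $D_{j1}$ are bounded.* Use Hölder's inequality, the bound $\mathbb Ee^{\frac34I_j(1)-\frac9{32}Q_j}\le1$, and (3):
$$\tfrac12e^{-\ell}\le\int\sqrt{p_1p_j}=\mathbb Ee^{I_j(1)/2-Q_j/4}\le\big(\mathbb Ee^{-3Q_j/16}\big)^{1/3}\le e^{z-D_{j1}^2/32}.$$
Hence $D_{j1}^2\le C\ell$. By Jensen's inequality, $\mathbb E\max_j(I_j(1)-Q_j/2)\le\log\int u\le\ell$. Since $Q_j\le2D_{j1}^2+2Z$, it follows that
$$\mathbb E\max_jI_j(1)\le C\ell.\tag{5}$$

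*The distances $D_{ij}$ are not small.* By Girsanov's formula and (3),
$$\mathrm{KL}(p_i\|p_j)=\mathrm{KL}(\mathbb P_i\|\mathbb P_j)=\tfrac12\mathbb E_i\int_0^1|a_i-a_j|^2dt\le D_{ij}^2+\mathbb E_iZ.$$
These divergences are finite. The entropy inequality and (4) give $\mathbb E_iZ\le C\eta^2\mathrm{KL}(p_i\|p_1)+z$. Taking $j=1$ shows that $\mathrm{KL}(p_i\|p_1)\le C\ell$, and hence $\mathbb E_iZ\le\delta^2/2$. As $H^2\le\mathrm{KL}$, we obtain $D_{ij}^2\ge\delta^2/2$ for $i\ne j$.

*Gaussian comparison.* We adapt the soft-maximum interpolation of [15]. Let $\Phi(x)=\eta\log\sum_je^{x_j/\eta}$. Let $G(t)$ be an independent centered Gaussian vector with covariance $\frac12\int_t^1\mathbb E\langle a_i,a_j\rangle ds$. Write $w=\nabla\Phi(I(t)+G(t))$, which is a probability vector. At this point $\nabla^2\Phi=(\operatorname{diag}w-ww^\top)/\eta$. Itô's formula, Gaussian integration by parts and (3) give
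$$\frac d{dt}\mathbb E\Phi(I(t)+G(t))=\frac1{4\eta}\mathbb E\sum_{i,j}w_iw_j\Big(|a_i-a_j|^2-\tfrac12\sigma_{ij}^2\Big)\ge-\frac{\mathbb E\Delta_t^2}{4\eta}.$$
We have $\max_jx_j\le\Phi(x)\le\max_jx_j+\eta\log N$ and $\mathbb E(G_i(0)-G_j(0))^2\ge\delta^2/4$. Integrating in $t$ and applying (F5) yields
$$\mathbb E\max_jI_j(1)\ge c\delta\sqrt{\log N}-C\eta\log N\ge\big(c\sqrt{C_0}-2Cc_0C_0\big)\ell.$$
This contradicts (5). ∎

### A.2 Posterior Distances Vary Slowly

For a fixed $\tau>0$, write $p^y(x)=p(x)\varphi_\tau(x-y)/p_\tau(y)$.

**Lemma 2.** *If $p,q\in\mathcal Q_d(\kappa)$ and $\kappa\tau\le\frac12$, then $y\mapsto H(p^y,q^y)$ is $\kappa\sqrt{2\tau}$-Lipschitz.*

*Proof.* Let $g=\sqrt{pq}$ and
$$B(y)=-\log\int\sqrt{p^yq^y}=\tfrac12\log p_\tau(y)+\tfrac12\log q_\tau(y)-\log g_\tau(y).$$
Integration by parts gives $\nabla\log p_\tau(y)=\mathbb E_{p^y}\nabla\log p$, and likewise for $q$ and $g$. Hence
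$$\nabla B=\tfrac12(\mathbb E_{p^y}-\mathbb E_{g^y})\nabla\log p+\tfrac12(\mathbb E_{q^y}-\mathbb E_{g^y})\nabla\log q.$$
Since $g^y=e^B\sqrt{p^yq^y}$, we have $\mathrm{KL}(g^y\|p^y)+\mathrm{KL}(g^y\|q^y)=2B$. Both $p^y$ and $q^y$ satisfy (F1) with $a=2\tau$. Therefore
$$|\nabla B|\le\tfrac\kappa2\big(W_2(g^y,p^y)+W_2(g^y,q^y)\big)\le2\kappa\sqrt{\tau B}.$$
So $\sqrt B$ is $\kappa\sqrt\tau$-Lipschitz. Finally, $H=\sqrt{2(1-e^{-B})}$ is a $\sqrt2$-Lipschitz function of $\sqrt B$. ∎

### A.3 Counting Low Frequencies

Call a density $\nu$ *regular* if it satisfies LSI(2) and $\|\nabla^2\log\nu\|_{\rm op}\le2\kappa$. Hypercontractivity is known to give eigenvalue estimates [16]. We need a version in which reweighting the measure does not change the power of $d$.

**Lemma 3.** *Let $\nu$ be regular. Let $\mu=w\nu$ be a probability density, where $w$ is smooth, $|\log w|\le b$ and $|\nabla\log w|\le b$. The spectral subspace $E_\lambda$ of $-L_\mu$ for $[0,\lambda]$ has dimension at most $C_*d^{8\lambda}$, where $C_*$ depends only on $\kappa,b,\lambda$.*

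*Proof.* Applying LSI(2) for $\nu$ to $f\sqrt w$ gives
$$\mathrm{Ent}_\mu(f^2)\le8\int|\nabla f|^2d\mu+(2b^2+b)\int f^2d\mu.$$
A unit vector $f\in E_\lambda$ equals $T_tg$ with $\|g\|_2\le e^{\lambda t}$. By (F3),
$$\|f\|_s\le C_*s^{2\lambda}\qquad(s\ge2).\tag{6}$$

The covariance of $\nu$ has trace at most $2d$. Take a cube of side $C_*\sqrt d$ centered at the mean of $\nu$. By Chebyshev's inequality and (6) with $s=4$, we can ensure that its complement contributes at most $\frac14$ to $\int f^2d\mu$.

Since $\mathbb E_\nu\nabla\log\nu=0$, we have $|\nabla\log\mu|\le C_*d$ on this cube. Divide it into subcubes of side $h=1/(C_*d^2)$, on each of which $\log\mu$ oscillates by at most 1. Let $\mathcal C$ be the partition into these subcubes and the complement of the large cube. The Poincaré inequality on each subcube gives
$$\|f-\mathbb E_\mu[f\mid\mathcal C]\|_2^2\le\tfrac14+Ch^2\lambda\le\tfrac12.$$

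Let $e_1,\dots,e_N\in E_\lambda$ be orthonormal. For $A\in\mathcal C$, the sum $\sum_j\mathbb E_\mu[e_j\mid A]^2$ is the largest value of $\mathbb E_\mu[f\mid A]^2$ over unit vectors $f$ in their span. By (6) and Hölder's inequality, it is at most $C_*s^{4\lambda}\mu(A)^{-2/s}$. Thus
$$\frac N2\le\sum_j\|\mathbb E_\mu[e_j\mid\mathcal C]\|_2^2\le C_*s^{4\lambda}\sum_{A\in\mathcal C}\mu(A)^{1-2/s}\le C_*s^{4\lambda}|\mathcal C|^{2/s}.$$
Take $s=2+\log|\mathcal C|\le C_*d^2$. ∎

### A.4 Encoding the Choice of a Posterior

**Lemma 4.** *Let $\nu$ be regular and $\delta,\zeta\in(0,1)$. For $y\in\mathbb R^d$, let $v_1(y),\dots,v_S(y)$ be unit vectors in a Hilbert space whose pairwise distances are $\omega$-Lipschitz in $y$. Put*
$$\lambda=\frac{4\omega^2}{\delta^2}\log\frac{14S}{\delta\zeta}\,\log\frac7{\delta\zeta}.$$
*There is a family $\mathcal J$ of randomized maps $\mathbb R^d\to\{1,\dots,S\}$, with $\log|\mathcal J|\le C_*d^{8\lambda}$, that has the following property. Let $v(y)$ be any unit vectors such that every $f_j(y)=|v(y)-v_j(y)|$ is $\omega$-Lipschitz. Then some $\hat\jmath\in\mathcal J$ satisfies*
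$$\Pr_{Y\sim\nu}\Big(f_{\hat\jmath(Y)}(Y)>5\min_jf_j(Y)+18\delta\Big)\le\zeta.$$

*Proof.* Put $\zeta'=\delta\zeta/7$, and let $D(y)$ be the matrix of distances between the $v_j(y)$.

*Freezing the distances.* Choose $y_1,\dots,y_N$, with $N\le(3/\delta)^{S^2}$, such that the matrices $D(y_\alpha)$ form a $\delta$-net of $\{D(y)\}$ in the maximum norm. By mollification, choose smooth $\omega$-Lipschitz functions $u_\alpha:\mathbb R^d\to[0,2]$ within $\delta$ of $\|D(\cdot)-D(y_\alpha)\|_\infty$. Given $Y=y$, draw an index $\alpha$ with probability proportional to $(N/\zeta')^{-u_\alpha(y)/\delta}$. Since $\min_\alpha u_\alpha\le2\delta$, we have $u_\alpha(Y)\le3\delta$ with probability at least $1-\zeta'$. In that case
$$\|D(Y)-D(y_\alpha)\|_\infty\le4\delta.\tag{7}$$
The law $\nu_\alpha$ of $Y$ given $\alpha$ satisfies the hypotheses of Lemma 3, with $b$ independent of $d$. It does not depend on $v$.

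*Stability of the nearest vector.* Let $J(y)$ be the first index that minimizes $f_j(y)$, and let $\varrho(y)$ be the minimum. Define $F_\alpha(y)=v_{J(y)}(y_\alpha)$. For each $\alpha$, this function takes values in a fixed space of dimension at most $S$.

Given $\alpha$, run the Langevin diffusion of $\nu_\alpha$ from $Y_0=Y$ for time $t=\delta^2/(4\omega^2\log(2S/\zeta'))$. By (F4), with probability at least $1-\zeta'$ no $f_j$ changes by more than $\delta$. Then $f_{J(Y_t)}(Y)\le\varrho(Y)+2\delta$. Together with (7), this gives
$$|F_\alpha(Y_t)-F_\alpha(Y)|\le2\varrho(Y)+6\delta$$
outside an event of probability $2\zeta'$. The left side never exceeds 2. Conditioning on $(Y,\alpha)$ and using Jensen's inequality, we get
$$\mathbb E\big(|T_tF_\alpha(Y)-F_\alpha(Y)|-2\varrho(Y)-6\delta\big)_+\le4\zeta'.\tag{8}$$

*The code.* Since $e^{-\lambda t}=\zeta'$, the function $T_tF_\alpha$ is within $\zeta'$ in $L^2(\nu_\alpha)$ of its coordinatewise projection onto $E_\lambda$. By Lemma 3, this projection lies in the unit ball of a fixed space of dimension at most $SC_*d^{8\lambda}$. Round it to a point $\widehat F_\alpha$ of a smallest $\zeta'$-net of that ball. The logarithm of the number of possible tuples $(\widehat F_\alpha)_{\alpha\le N}$ is at most $C_*d^{8\lambda}$.

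Each tuple defines a randomized map: given $y$, draw $\alpha$ and output an index $\hat\jmath$ that minimizes $|v_j(y_\alpha)-\widehat F_\alpha(y)|$. By (8) and Markov's inequality, outside an event of probability $6\zeta'/\delta+\zeta'\le\zeta$ we have both (7) and $|\widehat F_\alpha(Y)-F_\alpha(Y)|\le2\varrho+7\delta$. Then $D_{\hat\jmath J}(y_\alpha)\le4\varrho+14\delta$. Hence $D_{\hat\jmath J}(Y)\le4\varrho+18\delta$, and $f_{\hat\jmath}(Y)\le5\varrho+18\delta$. ∎

### A.5 Completion of the Proof

Set
$$A=\frac2\pi,\quad\delta=\frac\varepsilon{200},\quad\ell=\log\frac A\delta,\quad\tau=\frac{c_0\delta^2}{\kappa\ell},\quad N_0=e^{C_0\ell^2/\delta^2},\quad r=\Big\lceil\frac A\delta\Big\rceil,\quad S=\lceil rN_0\rceil,$$
and $M=S+1$. Note that $\ell\le C\Lambda$. By (F1) and (F2), $p_t$ is regular for every $p\in\mathcal F$ and $0\le t\le\tau$.

**Choosing references.** Draw $p_0,\dots,p_S$ independently and uniformly from $\mathcal F$. Let $u=\max_jp_j$, so that $\int u\le A$. Call $j$ *heavy* at $y$ if $p_{j,\tau}(y)\ge(\delta/A)u_\tau(y)$. Call it *isolated* at $y$ if $H(p_j^y,p_i^y)>\delta$ for all $i\ne j$.

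Heavy indices satisfy $p_j^y\le e^\ell u^y$. After rescaling $x$ by $\tau^{-1/2}$, the Hessian of each $\log p_j^y$ is within $\kappa\tau$ of $-I$. By Lemma 1, at most $N_0$ indices are both heavy and isolated at $y$. Consequently
$$\sum_{j=0}^SP_{j,\tau}(j\text{ is isolated})\le(S+1)\delta+AN_0\le2(S+1)\delta.$$
At each point, at most one density is strictly largest. So for $t\in\{0,\tau\}$,
$$\sum_{j=0}^rP_{j,t}\Big(p_{j,t}>\max_{0\le i\le r,\ i\ne j}p_{i,t}\Big)\le A\le(r+1)\delta.$$
For $p\in\mathcal F$ define
$$e(p)=P_\tau\Big(\min_{1\le j\le S}H(p^Y,p_j^Y)>\delta\Big)+\sum_{t\in\{0,\tau\}}P_t\Big(p_t>\max_{1\le i\le r}p_{i,t}\Big).$$
By exchangeability, $\mathbb E\,e(p_0)\le4\delta$. We can therefore fix $p_1,\dots,p_S$ so that at least half of the members of $\mathcal F$ have $e(p)\le8\delta$. We give each such $p$ a code in two parts.

**Encoding the noisy marginal.** Write $\min(p,\sum_{i=1}^rp_i)=h\sum_{i=1}^rp_i$ with $0\le h\le1$. This function is within $8\delta$ of $p$ in $L^1$. For each $i$ consider the contraction
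$$\mathsf K_i:L^2(P_i)\to L^2(P_{i,\tau}),\qquad \mathsf K_ih=(hp_i)*\varphi_\tau/p_{i,\tau}.$$
It is a product of $s=\lceil\log_2(r/\delta)\rceil$ contractions of the same form, each adding noise of variance $\tau/s$.

Let $\mathsf K:L^2(P_{i,t})\to L^2(P_{i,t+\tau/s})$ be one factor. Its adjoint is $\mathsf K^*g=g*\varphi_{\tau/s}$. The Cauchy–Schwarz inequality gives $|\nabla\mathsf K^*g|^2\le(s/\tau)\,g^2*\varphi_{\tau/s}$, so
$$\int|\nabla\mathsf K^*g|^2dP_{i,t}\le\frac s\tau\|g\|_2^2.$$
Let $\Pi$ be the projection onto $E_{4s/\tau}\subset L^2(P_{i,t})$. The last bound implies $\|\mathsf K(I-\Pi)\|=\|(I-\Pi)\mathsf K^*\|\le\frac12$.

Expanding the product, we see that $\mathsf K_i$ is within $2^{-s}\le\delta/r$ in norm of an operator of rank at most $sC_*d^{32s/\tau}$, by Lemma 3. The image of the unit ball under $\mathsf K_i$ thus has a $2\delta/r$-net of logarithmic size at most $C_*d^{32s/\tau}$. Here $s/\tau\le C\kappa\ell^2/\delta^2$.

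The first part of the code lists a nearest net point to $\mathsf K_ih$ for each $i\le r$. It determines $p_\tau$ up to an $L^1$ error of $8\delta+2\delta=10\delta$.

**Encoding the posterior.** For each $i\le r$, apply Lemma 4 with $\nu=p_{i,\tau}$, $v_j(y)=\sqrt{p_j^y}$, $v(y)=\sqrt{p^y}$ and $\zeta=\delta/r$. Lemma 2 permits $\omega^2=2\kappa^2\tau$, so
$$\lambda\le C\,\frac{\kappa^2\tau}{\delta^2}\cdot\frac{\ell^2}{\delta^2}\cdot\ell\le\frac{C\kappa\ell^2}{\delta^2}.$$
The second part of the code lists the resulting maps $\hat\jmath_1,\dots,\hat\jmath_r$.

At a point $y$, use $\hat\jmath=\hat\jmath_i$ for the first $i\le r$ that maximizes $p_{i,\tau}(y)$. On the set where $p_\tau\le\max_ip_{i,\tau}$, the failure events of Lemma 4 have total probability at most $r\zeta=\delta$ under $Y\sim p_\tau$. Since $e(p)\le8\delta$, we have $H(p^Y,p_{\hat\jmath}^Y)\le23\delta$ with probability at least $1-9\delta$. Drawing $Y\sim p_\tau$ and then $X\sim p^Y_{\hat\jmath}$ therefore produces a law within TV distance $32\delta$ of $P$.

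**Counting.** Two members with the same code have noisy marginals within TV distance $10\delta$, and they use the same kernel from $Y$ to $X$. Their TV distance is thus at most $32\delta+10\delta+32\delta<\varepsilon/2$, so they coincide. Hence $|\mathcal F|/2$ is at most the number of codes, whose logarithm is at most $C_*d^{C\kappa\Lambda^2/\varepsilon^2}$. ∎

## Appendix B. Proofs of Theorem 1 and Corollary 1

**Proof of Theorem 1(1).** Take $M$ from Theorem 2. Let $q_1,\dots,q_M$ pass the test (1), and let $E_1,\dots,E_M$ be their cells. Then
$$\pi\int\max_jq_j=\sum_j\pi Q_j(E_j)\le2.$$
So Theorem 2 bounds $|\mathcal L|$, whatever the sample.

There are at most $M\mathcal N(\frac1{2M})^M$ cells in total. By Hoeffding's inequality, with probability at least $1-\beta$ they all satisfy $\widehat U(E)\ge U(E)-\frac1{2M}$. On this event, let $P\in\mathcal Q$ satisfy $\pi P\le U$, and let $Q$ be a nearest net element. Then $\pi Q(E)\le U(E)+\frac1{2M}$, so $Q$ passes (1). Hence $P$ is within $\frac1{2M}+\frac\varepsilon2\le\varepsilon$ of $\mathcal L$.

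**Proof of Theorem 1(2).** Let $\|\cdot\|$ denote the largest absolute value over the at most $|\mathcal L|^2$ sets of the selection step. By Hoeffding's inequality, $\|P_n-P\|\le\rho+\varepsilon/2$ with probability at least $1-\beta$. If $Q\in\mathcal L$ is within $\varepsilon$ of $P$, then
$$\mathrm{TV}(\widehat P,Q)=\|\widehat P-Q\|\le2\|Q-P_n\|\le3\varepsilon+2\rho.$$
The triangle inequality completes the proof. ∎

**Proof of Corollary 1.** By (2), $|\widehat R(f)-R(f)|\le2\varepsilon+|(\widehat U-U)(f\ne K+1)|$ for every $f$. This gives part (1).

For part (2), assign the measure $\pi_y\widehat P_y$ to each $y\le K$, and $(\widetilde U-\sum_{y\le K}\pi_y\widehat P_y)_+$ to $K+1$. The result is within $6\varepsilon$ of the true joint law in $L^1$. After normalization it is within $6\varepsilon$ in TV. Every classifier's risk then changes by at most $6\varepsilon$. ∎

## Appendix C. Proof of Theorem 3

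Let $\gamma=N(0,I_d)$. We perturb $\gamma$ by random multilinear polynomials; compare the entropy lower bounds for Lipschitz functions in [17]. We use the following central limit theorem [18,19]. If $g$ lies in the $k$-th Wiener chaos, $\mathbb Eg^2=1$ and $|\nabla g|^2\to k$ in $L^2$, then $g$ converges in law to $N(0,1)$. Two such sequences converge jointly to a Gaussian pair whenever their covariance converges.

**Polynomials with small Hessians.** Let $N=\binom dk$. For signs $\theta=(\theta_A)_{|A|=k}$ put
$$g_\theta(x)=N^{-1/2}\sum_{|A|=k}\theta_A\prod_{i\in A}x_i.$$
For random signs, the associated symmetric $k$-linear form is subgaussian with variance proxy $1/N$ at any fixed unit vectors. Take a union bound over $k$-tuples from a $\frac1{2k}$-net of the sphere. It shows that the form has norm at most $C_*d^{(1-k)/2}$ for at least half of all $\theta$.

By Hoeffding's inequality and greedy selection, these contain a set $\Theta$ with $|\Theta|\ge e^{N/8}/4$ and $|\mathbb E_\gamma g_\theta g_{\theta'}|\le\frac12$ for $\theta\ne\theta'$. For $\theta\in\Theta$ we have $\mathbb E|\nabla g_\theta|^2=k$, and the Gaussian Poincaré inequality gives
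$$\mathrm{Var}|\nabla g_\theta|^2\le4\,\mathbb E\big[\|\nabla^2g_\theta\|_{\rm op}^2|\nabla g_\theta|^2\big]\le C_*/d.$$
So the central limit theorem applies to every sequence of members of $\Theta$.

Fix a smooth function $\chi$ equal to 1 on $[0,2]$ and to 0 on $[3,\infty)$. Define
$$F_\theta(v)=\frac{\chi(|v|)\,g_\theta(\sqrt d\,v)}{\sqrt d},\qquad\widetilde F_\theta=F_\theta\sqrt{\frac2{1+|\nabla F_\theta|^2/k}},\qquad h_\theta(x)=\sqrt d\,\widetilde F_\theta(x/\sqrt d).$$
The function $F_\theta$ and its derivatives of order at most three are bounded by $C_*$ in operator norm. Hence, on all of $\mathbb R^d$,
$$\|\nabla^2h_\theta\|_{\rm op}\le C_*/\sqrt d,\qquad|\nabla h_\theta|\le\sqrt{2k}+C_*|h_\theta|/\sqrt d.\tag{9}$$
Also $h_\theta-g_\theta\to0$ in probability under $\gamma$, uniformly over $\Theta$.

**Proof of (1).** Let $\ell=\log(1/\pi)$ and $a=C_1\varepsilon$, where $C_1$ is a large universal constant. Since $\varepsilon\le c$, we may assume $a\le(\log2)/8$. Choose a smooth concave nondecreasing $\psi$ such that:

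- $\psi(s)=as$ for $s\le\ell/(4a)$;
- $\psi$ is constant for $s\ge\ell/(2a)$;
- $\psi''\ge-8a^2/\ell$.

Then $\psi\le\ell/2$. Define $P_\theta=r_\theta\gamma$, where $r_\theta=e^{\psi(h_\theta)}/Z_\theta$ and $Z_\theta$ normalizes.

By the central limit theorem, $e^{-a}\le Z_\theta\le e^a$ for large $d$. Hence $r_\theta\le1/\pi$, and $U=\gamma$ is a valid unlabeled distribution for every $\theta$. By (9),
$$(1-o(1))I\preceq-\nabla^2\log p_\theta\preceq\big(1+16a^2k/\ell+o(1)\big)I.$$
If $k\le c\kappa\ell/\varepsilon^2$, these bounds lie between $\frac12I$ and $\frac\kappa2I$. Rescaling all distributions by $1/\sqrt2$ puts every $P_\theta$ in $\mathcal Q_d(\kappa)$. This rescaling affects nothing below.

For $\theta\ne\theta'$ and large $d$, the event $\{h_\theta>2,\ h_{\theta'}<-2\}$ has $\gamma$-probability at least a universal $c>0$. On this event $r_\theta\ge e^a$ and $r_{\theta'}\le e^{-a}$. Thus $\mathrm{TV}(P_\theta,P_{\theta'})\ge ca>2\varepsilon$, and any output is $\varepsilon$-accurate for at most one $\theta$. Since $P_\theta^{\otimes n}\le\pi^{-n}\gamma^{\otimes n}$, the success probabilities of any estimator sum over $\Theta$ to at most $\pi^{-n}$. One of them is therefore at most $4\pi^{-n}e^{-N/8}=o(1)$.

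For $\pi=\frac12$, the Bayes classifier predicts the positive class where $r_\theta>1$. The excess error of any classifier is the integral of $|r_\theta-1|\,d\gamma$ over the set where it disagrees with this rule. On the event above, the rules for $\theta$ and $\theta'$ disagree, so the two excess errors sum to at least $ca>2\varepsilon$. The same counting argument applies.

**Proof of (2).** Given $k$, carry out the construction with a fixed $\ell$ so large that $k\le c\kappa\ell/\varepsilon^2$. The lower bound holds for estimators that know $\gamma$, and hence for those without unlabeled data. Since $\psi(s)\le as$, we also have
$$\chi^2(P_\theta\|\gamma)\le e^{2a^2+2a}-1+o(1)\le1$$
for large $d$. ∎
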